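# On a characterization of probability distributions based on the ranks of two maxima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prakasa Rao (2024) studied the identification of the laws of $X,Y,Z_1$ from the joint law of
$$(U,V)=(\max(X,aZ_1,bZ_2),\ \max(Y,cZ_1,dZ_2)),$$
where $Z_1,Z_2$ are identically distributed. We ask what remains when only the ranks of $U$ and of $V$ are recorded. For independent positive variables with continuous laws of full support, the ranks determine the three laws up to a common scale factor if and only if $\log(b/a)$ and $\log(d/c)$ are linearly independent over the rationals. With three or more common components, smooth laws and almost any constants, the ranks determine the observations themselves. Away from the tails, a sample of size $N$ can be recovered, up to one scale factor, with relative error $N^{-1+\eta}$ for every $\eta>0$. The exponent $1$ is optimal, and the components may be max-independent with an unknown generator. With two common components, the error cannot be $o(N^{-1/2})$.

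**Keywords:** Kotlarski's lemma; Identifiability; Maxima; Max-independent; Copula; Ranks.

**MSC 2020:** Primary 62E10; Secondary 62G30, 62H05.

## 1. Introduction

Let $X,Y,Z_1,\dots,Z_n$ be positive random variables, let $a_k,b_k$ be positive constants, and put
$$U=\max(X,a_1Z_1,\dots,a_nZ_n),\qquad V=\max(Y,b_1Z_1,\dots,b_nZ_n).\tag{1.1}$$
For $n=1$ and independent components, Kotlarski (1978) showed that the law of $(U,V)$ determines the component laws. Klebanov (1973) treated maxima of several scaled variables. Prakasa Rao (2023, 2024) considered max-independent components with a given generator, and the case $n=2$ with identically distributed $Z_1,Z_2$. All these results use the numerical values of $U$ and $V$.

Suppose instead that each of $U,V$ is read on an uncalibrated instrument, which reports an unknown increasing function of it. A sample then supplies only two vectors of ranks, and an infinite sample supplies the copula of $(U,V)$. When $n=1$, the copula is compatible with every continuous law of full support for $Z_1$, since all the components can be transformed together. We show that for $n=2$ the copula usually determines the laws (Section 2). For $n\ge3$ it usually determines the law of $(U,V)$ under arbitrary absolutely continuous dependence of full support (Section 3). Our main result, Theorem 4.1, says that for $n\ge3$ the ranks recover the lost measurements almost to within the spacing between neighbouring observations. Theorem 4.2 shows that three common components are needed for this.

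We know of no earlier treatment of this question, but several ingredients are familiar. Copulas of the model with one common component were studied by Marshall (1996) and Li and Pellerey (2011). Section 2 uses the exponent measure of Balkema and Resnick (1977). That incommensurable shifts fix a scale of measurement is a classical idea (Levine 1970), as is the recovery of metric information from orderings (Shepard 1966). Section 4 uses the relation between least squares on a graph and effective resistance (Barooah and Hespanha 2007). Small denominators enter there much as in the deconvolution problem of Johnstone and Raimondo (2004).

## 2. Identifiability by ranks for independent random variables

We first recall what is known when the values are observed.

**Theorem 2.1** (Klebanov 1973): *Let $W_1,\dots,W_n$ be independent positive random variables whose distribution functions are positive on $(0,\infty)$. If the ratios $b_k/a_k$ are distinct, the joint law of $\max_k a_kW_k$ and $\max_k b_kW_k$ determines the law of each $W_k$.*

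A proof is in Prakasa Rao (1992), Theorem 2.8.1. Identical distribution of the common components plays no part in this result. For ranks it will be decisive.

Unless stated otherwise, we assume that the ratios $b_k/a_k$ are distinct and numbered increasingly. By changing the units of $(U,X)$ and of $(V,Y)$, we may take $a_1=b_1=1$. **We now pass to logarithms and keep the same letters.** With $\alpha_k=\log a_k$ and $\gamma_k=\log(b_k/a_k)$, the model is
$$U=\max\Big(X,\ \max_k(Z_k+\alpha_k)\Big),\qquad V=\max\Big(Y,\ \max_k(Z_k+\alpha_k+\gamma_k)\Big),\tag{2.1}$$
where $\alpha_1=0$ and $0=\gamma_1<\dots<\gamma_n$. A translation in (2.1) is a change of scale in (1.1).

Let $G$ be the distribution function of $(U,V)$, let $G_1,G_2$ be its marginals, and let $L_k$ be the line $\{(s,s+\gamma_k):s\in\mathbb R\}$. In this section the components are independent, the $Z_k$ have a common distribution function $F$, and $F_X,F_Y,F$ are continuous and strictly increasing on $\mathbb R$. Tildes denote a second model of the same kind, possibly with other constants and another $n$.

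**Theorem 2.2:** *The two models have the same copula if and only if $\tilde n=n$ and there is an increasing homeomorphism $\chi$ of $\mathbb R$ such that $\tilde X,\tilde Y,\tilde Z_1$ have the laws of $\chi(X),\chi(Y),\chi(Z_1)$ and*
$$\chi(s+\alpha_k)=\chi(s)+\tilde\alpha_k,\qquad \chi(s+\gamma_k)=\chi(s)+\tilde\gamma_k\qquad(s\in\mathbb R,\ 1\le k\le n).\tag{2.2}$$

**Proof:** If such a $\chi$ exists, then $(\tilde U,\tilde V)$ has the law of $(\chi(U),\chi(V))$, so the copulas agree. This direction does not require the $\gamma_k$ to be distinct.

Conversely, suppose the copulas agree. The maps $\phi=\tilde G_1^{-1}\circ G_1$ and $\psi=\tilde G_2^{-1}\circ G_2$ are increasing homeomorphisms, and $G(s,t)=\tilde G(\phi(s),\psi(t))$. With $H=-\log F$, independence gives
$$\log\frac{G(s,t)}{G_1(s)G_2(t)}=\sum_{k=1}^nH\big(\max(s-\alpha_k,\ t-\alpha_k-\gamma_k)\big)=\nu\big((s,\infty)\times(t,\infty)\big).\tag{2.3}$$
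Here $\nu=\sum_k\nu_k$, and $\nu_k$ is the image of the measure $-dH$ under $z\mapsto(z+\alpha_k,z+\alpha_k+\gamma_k)$. Its support is $L_k$.

By (2.3), the homeomorphism $(\phi,\psi)$ carries $\nu$ to $\tilde\nu$. It therefore maps the connected components of one support onto those of the other, and it preserves their vertical order. Hence $\tilde n=n$, and $\nu_k$ is carried to $\tilde\nu_k$. This means that
$$\psi(s+\gamma_k)=\phi(s)+\tilde\gamma_k,\qquad H(s-\alpha_k)=\tilde H(\phi(s)-\tilde\alpha_k).$$
Taking $k=1$ gives $\psi=\phi=:\chi$ and $H=\tilde H\circ\chi$. Since $\tilde H$ is injective, (2.2) follows. Finally, $F_X(s)=G_1(s)/\prod_kF(s-\alpha_k)=\tilde F_X(\chi(s))$, and similarly for $Y$. ∎

**Corollary 2.3:** *Let $\Gamma$ be the additive group generated by all the $\alpha_k$ and $\gamma_k$.*

*(i) If $\Gamma$ is dense, the copula determines $n$, the constants and the three laws, up to a common change of variable $s\mapsto ps+u$ with $p>0$. If the constants are known, then $p=1$.*

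*(ii) If $\Gamma$ is not dense, none of the three laws is determined up to translation, even when the constants are known.*

*In particular, in the original variables, let $a,b,c,d>0$ be known. The copula of $(\max(X,aZ_1,bZ_2),\max(Y,cZ_1,dZ_2))$ determines the three laws up to a common scale factor if and only if $\log(b/a)$ and $\log(d/c)$ are linearly independent over $\mathbb Q$.*

**Proof:** The numbers $\omega$ for which $\chi(s+\omega)-\chi(s)$ is independent of $s$ form a closed group containing $\Gamma$. If $\Gamma$ is dense, then $\chi-\chi(0)$ is additive and continuous, hence linear. For known constants, (2.2) forces its slope to be $1$.

If $\Gamma$ is not dense, then $\Gamma\subset\omega\mathbb Z$ for some $\omega>0$. The map
$$\chi(s)=s+\frac{\omega}{10}\sin\frac{2\pi s}{\omega}\tag{2.4}$$
satisfies (2.2) with unchanged constants. A variable with a continuous, strictly increasing distribution function cannot have the same law after applying $\chi$ as after a translation. This proves (ii).

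For $n=2$, the group $\Gamma$ is generated by $\log(b/a)$ and $\log(d/c)$. The case $ad=bc$ falls under the argument for (ii), which does not need distinct ratios. ∎

For example, with $U=\max(X,Z_1,2Z_2)$, the ranks identify the laws up to scale when $V=\max(Y,Z_1,3Z_2)$, but not when $V=\max(Y,Z_1,4Z_2)$.

## 3. Identifiability by ranks for max-independent random variables

**Definition** (Prakasa Rao 2023, 2024): Random variables are *max-independent with generator $\beta$* if their joint distribution function is $\beta$ times the product of the marginal ones, where $0<\beta\le1$ and $\beta\to1$ as any one argument tends to $+\infty$.

Every proper subfamily is then independent. The property is preserved when increasing homeomorphisms are applied to the variables separately.

From now on the constants are known, and the $Z_k$ need not be identically distributed. Let $\Lambda$ be the group generated by $\gamma_1,\dots,\gamma_n$. It can be dense only if $n\ge3$.

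**Theorem 3.1:** *Consider the models (2.1) in which $(X,Y,Z_1,\dots,Z_n)$ has a positive joint density. The copula of $(U,V)$ determines the law of $(U,V)$ up to a common translation if and only if $\Lambda$ is dense. The same criterion holds within the independent models and within the max-independent models with unknown generator.*

*If $\Lambda$ is dense, the components are max-independent with a given generator, and the median of $U$ is given, then the copula determines the law of every component.*

**Proof:** Off the lines $L_k$, the two maxima are attained by different components, so the law of $(U,V)$ is absolutely continuous there. Every segment of every $L_k$ has positive probability.

Let two models have the same copula, and define $\phi,\psi$ as before. The image of a segment of $L_k$ under $(\phi,\psi)$ has zero area and positive probability in the second model. It must therefore meet one of the lines. Thus the continuous function $\psi(s+\gamma_k)-\phi(s)$ takes values in $\{\gamma_1,\dots,\gamma_n\}$ on a dense set, and so it is constant. These $n$ constants increase strictly with $k$, so the $k$th is $\gamma_k$. Hence $\psi=\phi$, and $\phi$ commutes with translation by $\Lambda$. If $\Lambda$ is dense, $\phi$ is a translation.

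If $\Lambda\subset\omega\mathbb Z$, take $\chi$ from (2.4), and replace $X,Y,Z_k$ by $\chi(X),\chi(Y),\chi(Z_k+\alpha_k)-\alpha_k$. This preserves positivity of the density, independence and max-independence. It replaces $(U,V)$ by $(\chi(U),\chi(V))$, whose law is not a translate of the original.

For the last assertion, the median fixes the translation, so $G$ is known. Dividing $G$ by the generator, evaluated at the corresponding arguments, gives the distribution function that $(U,V)$ would have with independent components. Formula (2.3), with a separate $H$ for each $k$, then gives the law of every $Z_k$. The marginals give the laws of $X$ and $Y$. ∎

## 4. Reconstruction of the sample from its ranks

Let $n\ge2$, and choose the base of logarithms so that $\gamma_n=1$. Let $(x_i,y_i)$, $1\le i\le N$, be independent copies of $(U,V)$. A *rank procedure* computes numbers $\hat x_i,\hat y_i$ from the ranks of the $x_i$ among themselves and of the $y_i$ among themselves. Fix a compact interval $J$ of length at least $1$, and define
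$$\Delta_N=\inf_{u\in\mathbb R}\max\Big\{\max_{x_i\in J}|\hat x_i-x_i-u|,\ \max_{y_i\in J}|\hat y_i-y_i-u|\Big\}.$$
In the original variables, this measures relative error up to one common factor. We use two conditions.

**(R)** The marginal densities $g_1,g_2$ of $(U,V)$ are positive and infinitely differentiable. On each $L_k$ the law has a linear density that is locally bounded away from zero. Off the lines it has a density at most $K(s)g_2(t)$, with $K$ locally bounded.

Condition (R) holds for independent components with positive smooth densities. Indeed, off the lines $G$ is locally a product $A(s)B(t)$, with $A'/A\le g_1/G_1$ and $B'/B\le g_2/G_2$. So $A'B'\le g_1g_2/G_1$, and the other requirements are immediate.

It also holds for max-independent components with such marginal densities, provided their joint density lies between two positive multiples of the product density. This is because $U$ and $V$ each omit a component, so their marginal laws are those of the independent case.

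**(D)** For some $\mu\ge2$ and $c_0>0$, we have $\max_k\|q\gamma_k\|\ge c_0q^{1-\mu}$ for all integers $q\ge1$. Here $\|\cdot\|$ is the distance to the nearest integer.

For $n\ge3$, the Borel–Cantelli lemma shows that almost every $(\gamma_2,\dots,\gamma_{n-1})$ satisfies (D) for every $\mu>2$.

Condition (D) also holds, for some $\mu$, whenever the $a_k,b_k$ are algebraic and $\Lambda$ is dense. For fixed positive algebraic $r,r'$, a nonzero value of $|q\log r-p\log r'|$ with integers $p,q$ is at least $\max(2,|p|,|q|)^{-C}$, where $C$ depends only on $r,r'$ (Baker 1975, Theorem 3.1). An example in the original variables is $U=\max(X,Z_1,Z_2,Z_3)$, $V=\max(Y,Z_1,2Z_2,3Z_3)$.

**Theorem 4.1:** *Let $n\ge3$, assume (R) and (D), and let $\eta>0$. There is a rank procedure with*
$$\Delta_N=O_P\big(N^{-1/2-1/\mu+\eta}\big).$$
*It uses only the $\gamma_k$, the numbers $\mu$ and $\eta$, and any $\tau>0$ with $G_1(J)\subset(\tau,1-\tau)$. In particular, for almost all constants, $\Delta_N=O_P(N^{-1+\eta})$ is attainable for every $\eta>0$. No rank procedure has $\Delta_N=o_P(N^{-1})$.*

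**Proof:** The plan is to find the lines from the ranks, to use them as exact links between the two axes, and to estimate the distances between neighbouring observations by counting.

In Steps 1–5 we write the sample size as $2N$; if it is odd, one observation is set aside until the end. Call the first $N$ observations *landmarks* and the others *probes*. Ranks refer to the landmarks unless probes are mentioned. Put
$$h=\lceil(\log N)^2\rceil,\qquad\varepsilon=h/N.$$
The notation $\tilde O$ allows a fixed power of $\log N$. All assertions hold on an event whose probability tends to $1$. The output off this event is immaterial.

*Step 1: Finding the lines.* Call a landmark *central* if its $x$-rank lies between $\tau N$ and $(1-\tau)N$. The central $x$-values span an interval $[x_-,x_+]$ that contains a fixed neighbourhood of $J$ and lies in a fixed compact interval $J'$. We use three facts.

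(a) In each coordinate, after transformation by the marginal distribution function, the $j$th order statistic is $j/N+\tilde O(N^{-1/2})$. Any $h$ consecutive spacings have total length between $\varepsilon/2$ and $2\varepsilon$.

(b) Every segment of $L_k$ above $J'$ of horizontal length $\varepsilon/\sqrt{\log N}$ contains a landmark.

(c) No three central landmarks off the lines have ranks within $2h$ of one another in both coordinates.

Facts (a) and (b) follow from exponential bounds for binomial tails and a union bound. For (c), transform the coordinates by $G_1$ and $G_2$. By (R), the density off the lines is then bounded on the strip corresponding to $J'$. So the expected number of triples off the lines in this strip, within $4\varepsilon$ of one another in both coordinates, is $O(N^3\varepsilon^4)\to0$. Now apply (a).

Join two central landmarks if their ranks differ by at most $h$ in both coordinates. By (a) and (b), consecutive central landmarks on $L_k$ are joined. Each member of a connected component of size at least three belongs to a connected triple. By (c), that triple contains a point on a line, so the member is within $O(\varepsilon)$ of this line. Joined members are within $O(\varepsilon)$ of each other, so the line is the same throughout the component.

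There are therefore exactly $n$ components $C_1,\dots,C_n$ of size at least three. The component $C_k$ contains all central landmarks on $L_k$ and lies within $O(\varepsilon)$ of $L_k$. The labels $k$ are found by comparing the $y$-ranks of the leftmost members. The expected number of landmarks above $J'$ that are off the lines but within $O(\varepsilon)$ of them is $O(h)$. By Markov's inequality, at most $h^2$ members of $\bigcup C_k$ are off the lines.

*Step 2: A graph.* Take an $x$-vertex for each central landmark. Take a $y$-vertex for each landmark whose $y$-value lies between the least and greatest $y$-values in $\bigcup C_k$. Let $z(v)$ be the true value of the coordinate represented by the vertex $v$. The $y$-vertices span $[x_-,x_++1]$, up to $O(\varepsilon)$ at the ends.

Join consecutive vertices on each axis by an edge, oriented increasingly, and call it a *gap*. For each $i\in C_k$, join its $x$-vertex to its $y$-vertex by an edge, and call it a *link*. The ranks determine this graph. Write $\nabla f(e)$ for the increment of a function $f$ along an edge $e$. Each gap has length $O(\varepsilon)$, and each interval of length $O(\varepsilon)$ contains the values of $O(h)$ vertices.

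Say that two numbers *agree* if their difference is within $O(\varepsilon)$ of an integer. By (b), from an $x$-vertex of value $s$ we can reach a $y$-vertex of value $s+\gamma_k+O(\varepsilon)$ using $O(h)$ gaps and one link. Likewise, from a $y$-vertex of value $t$ we can reach an $x$-vertex of value $t-\gamma_k+O(\varepsilon)$, provided $t-\gamma_k$ is within $O(\varepsilon)$ of $[x_-,x_+]$. Since $x_+-x_-\ge1$, a bounded number of these moves with $\gamma_1=0$ and $\gamma_n=1$ gives the following fact.

(d) Two vertices whose values agree are connected by a path of $O(h)$ edges, along which all values agree with theirs.

*Step 3: The effective resistance is small.* We claim that every real function $f$ on the vertices satisfies
$$\max_{v,v'}|f(v)-f(v')|^2\le R\,\mathcal E,\qquad \mathcal E=\sum_e\nabla f(e)^2,\qquad R=\tilde O(N^{1-2/\mu}).\tag{4.1}$$
For $s\in[x_-,x_-+1)$, let $\Phi(s)$ be the value of $f$ at the $x$-vertex nearest to $s$. Extend $\Phi$ with period $1$.

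Fix $t\in[0,\varepsilon]\cup\{\gamma_1,\dots,\gamma_n\}$. By Step 2, the vertices defining $\Phi(s)$ and $\Phi(s+t)$ are connected by a simple path of $O(h)$ edges, along which all values agree with $s$ or with $s+t$. A given edge is thus used for a set of $s$ of measure $O(\varepsilon)$ in each period. The Cauchy–Schwarz inequality yields
$$\int_0^1|\Phi(s+t)-\Phi(s)|^2\,ds=O(h\varepsilon)\,\mathcal E.$$
Let $\Phi_q$ be the Fourier coefficients of $\Phi$. Apply Parseval's identity, average over $t\in[0,\varepsilon]$, and add the inequalities for $t=\gamma_k$. This gives
$$\sum_{q\ne0}m_q^2|\Phi_q|^2=O(h\varepsilon)\,\mathcal E,\qquad m_q=\max\Big\{\min(1,|q|\varepsilon),\ \max_k\|q\gamma_k\|\Big\}.\tag{4.2}$$

Consider the integers $1\le q\le1/\varepsilon$ with $m_q\le t$. They are at most $t/\varepsilon$. By (D), they are at distance at least $(c_0/2t)^{1/(\mu-1)}$ from one another and from $0$. Their number is therefore $O(t^{\mu/(\mu-1)}/\varepsilon)$. Consequently the $j$th smallest $m_q$ in this range is at least a constant times $(j\varepsilon)^{1-1/\mu}$. Since $\mu\ge2$,
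$$\sum_{1\le q\le1/\varepsilon}m_q^{-2}=O(\varepsilon^{2/\mu-2}\log N).\tag{4.3}$$

Let $\bar\Phi(s)$ be the mean of $\Phi$ over $[s,s+\varepsilon]$. Its $q$th Fourier coefficient has modulus at most $\min(1,1/(|q|\varepsilon))|\Phi_q|$. For $|q|>1/\varepsilon$ we have $m_q=1$, and $\sum_{q>1/\varepsilon}(q\varepsilon)^{-2}=O(1/\varepsilon)$. So (4.2), (4.3) and the Cauchy–Schwarz inequality give
$$\sup_s|\bar\Phi(s)-\Phi_0|^2=O(h\,\varepsilon^{2/\mu-1}\log N)\,\mathcal E.$$
Finally, (d) gives $|f(v)-\bar\Phi(z(v))|^2=O(h)\,\mathcal E$ for every vertex $v$. This proves (4.1).

*Step 4: Least squares.* Fix a vertex $v_0$, say the first $x$-vertex. Given numbers $D(e)$, let $\hat z$ minimize $\sum_e(\nabla\hat z(e)-D(e))^2$ subject to $\hat z(v_0)=0$. Then $\nabla\hat z$ is the orthogonal projection of $D$ onto the space of gradients. By (4.1), the linear functional $D\mapsto\hat z(v)$ has norm at most $\sqrt R$. Since $D=\nabla z$ gives $\hat z=z-z(v_0)$, we obtain
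$$\hat z(v)-z(v)+z(v_0)=\sum_eI_v(e)\big(D(e)-\nabla z(e)\big),\qquad\sum_eI_v(e)^2\le R,\tag{4.4}$$
where the coefficients $I_v(e)$ depend only on the graph.

For a link from $C_k$, put $D(e)=\gamma_k$. This is exact except for at most $h^2$ links, where the error is $O(\varepsilon)$. The links therefore contribute $\tilde O(\sqrt R/N)$ to (4.4).

For a gap $e$, let $\kappa(e)$ be the number of probes whose corresponding coordinate falls in $e$. This number is determined by the ranks of the full sample. Put $D(e)=w(e)\kappa(e)/N$, with weights $w(e)$ to be chosen. Let $\pi(e)\le2\varepsilon$ be the marginal probability of the gap, and let $w^*(e)=\nabla z(e)/\pi(e)=O(1)$. Then
$$D(e)-\nabla z(e)=w^*(e)\Big(\frac{\kappa(e)}N-\pi(e)\Big)+\big(w(e)-w^*(e)\big)\frac{\kappa(e)}N.\tag{4.5}$$

Condition on the landmarks. The first term of (4.5) contributes to (4.4) the centred average of $N$ independent variables, one for each probe. A probe falls in at most two gaps, so each variable is $O(\sqrt R)$ and has second moment $O(R\varepsilon)$. By Bernstein's inequality and a union bound, this contribution is $\tilde O(\sqrt R/N)$ for all vertices simultaneously.

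Bernstein's inequality also gives $\max_e\kappa(e)=\tilde O(1)$. There are at most $2N$ gaps, so by the Cauchy–Schwarz inequality the second term of (4.5) contributes $\tilde O(\sqrt{R/N})\max|w-w^*|$.

Let $\delta=\max_v|\hat z(v)-z(v)+z(v_0)|$. We have shown that
$$\delta\le\tilde O(N^{-1/\mu})\Big(N^{-1/2}+\max_e|w(e)-w^*(e)|\Big).\tag{4.6}$$
This holds for all choices of $w$ simultaneously, so the weights may depend on the probes.

*Step 5: Choosing the weights.* Let $\sigma=\min(\eta/2,1/(2\mu))$ and $B=\lceil N^{1-\sigma}\rceil$, and fix an integer $p\ge1/(2\sigma)$. Choose $\lambda_0,\dots,\lambda_p$ so that $\sum_l\lambda_lP(l)=P'(0)$ for every polynomial $P$ of degree at most $p$.

Consider one axis, with marginal quantile function $Q$, and index its vertices by their ranks. Given a solution $\hat z$ with error $\delta$, assign to the gap starting at rank $j$ the new weight
$$w(e)=\pm\frac NB\sum_{l=0}^p\lambda_l\,\hat z(j\pm lB).$$
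The sign is chosen so that all these vertices exist, which is possible because $pB=o(N)$.

By (a),
$$\hat z(j)=Q(j/N)-z(v_0)+O(\delta)+\tilde O(N^{-1/2}).$$
By (a) and the mean value theorem, $w^*(e)=Q'(j/N)+\tilde O(N^{-1/2})$. Since $Q$ is smooth and $\sum_l\lambda_l=0$, Taylor's formula gives
$$\max_e|w(e)-w^*(e)|\le\tilde O(N^\sigma)(\delta+N^{-1/2})+O(N^{-p\sigma}),$$
and $N^{-p\sigma}\le N^{-1/2}$. By (4.6), the solution computed with the new weights has error at most
$$\tilde O(N^{\sigma-1/\mu})(\delta+N^{-1/2}).$$

Start with $w=0$, for which $\delta=\tilde O(N^{-1/\mu})$, and update $\lceil\mu\rceil$ times. Since $\sigma\le1/(2\mu)$, the final error is $\tilde O(N^{-1/2-1/\mu+\sigma})$.

Now give each coordinate of each observation the value of $\hat z$ at the vertex on its axis that is nearest in rank in the full sample. For coordinates in $J$ this adds an error $O(\varepsilon)$. The upper bound follows.

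*Step 6: The lower bound.* Return to sample size $N$. Let $E$ be the event that $(x_1,y_1)\in L_1$ and $x_1,x_2\in J$. Its probability is a positive constant. On $E\cap\{\Delta_N\le t\}$ we have
$$|x_1-(x_2+\hat x_1-\hat x_2)|\le2t.$$
Fix all observations except the first. As $(x_1,y_1)$ moves along $L_1$, the array of ranks takes at most $2N$ values. Thus $x_1$ is confined to a subset of $J$ of length at most $8Nt$, and $\Pr(E,\ \Delta_N\le t)=O(Nt)$. This excludes $\Delta_N=o_P(N^{-1})$. ∎

**Remark:** Take $\eta<1/\mu$. After the common translation, the empirical distribution functions of the reconstructed and true samples differ by $o_P(N^{-1/2})$ on $J\times J$. Indeed, a coordinate outside the range of the vertices receives an end value. So an observation is counted differently at $(s,t)$ only if one of its coordinates is within the reconstruction error of $s$ or $t$. By (a), applied to both halves of the sample, the proportion of such observations is $o_P(N^{-1/2})$, uniformly in $s,t$. On compact sets, therefore, discarding the measurements loses nothing to first order except the unit. We do not claim that the exponent in Theorem 4.1 is optimal for the exceptional constants which satisfy (D) only with $\mu$ bounded away from $2$.

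We finally show that two common components do not suffice for such a reconstruction, although they suffice for identification.

**Theorem 4.2:** *Let $n=2$ in (2.1). Suppose the components are independent, and each has a positive, absolutely continuous density $f$ with $\int f'^2/f<\infty$. Then no rank procedure has $\Delta_N=o_P(N^{-1/2})$, even if the procedure may depend on the true laws.*

**Proof:** Let $t=\lambda N^{-1/2}$ with $\lambda>0$, and let $\chi(s)=s+t\sin2\pi s$. For large $N$ this is an increasing diffeomorphism commuting with translation by $\gamma_2=1$. The sample
$$(x_i',y_i')=(\chi^{-1}(x_i),\chi^{-1}(y_i))$$
has the same ranks as the original one. It arises from (2.1) on applying $\chi^{-1}$ to each of $X,Y,Z_1,Z_2+\alpha_2$.

This transformation replaces a density $f$ by $(f\circ\chi)\chi'$. Since $|\chi(s)-s|\le t$,
$$|\sqrt f(\chi(s))-\sqrt f(s)|^2\le2t\int_{s-t}^{s+t}\big((\sqrt f)'\big)^2.$$
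Integrating, and using $\sqrt{\chi'}=1+O(t)$, we find that the Hellinger distance between the two densities is $O(t)$. Squared Hellinger distance is subadditive over independent variables. The laws of the two samples are therefore at total variation distance $O(\lambda)$. Fix $\lambda$ so that this distance is at most $1/2$.

Suppose that $\Delta_N=o_P(N^{-1/2})$. With probability at least $1/2-o(1)$, the same output then reconstructs both samples with error at most $t/4$, each up to its own translation. Consequently the numbers $x_i-x_i'=t\sin2\pi x_i'$, for $x_i,x_i'\in J$, lie in an interval of length $t$. But the sample becomes dense in $J$, which has length at least $1$, so their range is $(2-o_P(1))t$. This is a contradiction. ∎

## References

Baker, A. 1975. *Transcendental Number Theory*. Cambridge: Cambridge University Press.

Balkema, A.A., and Resnick, S.I. 1977. Max-infinite divisibility, *J. Appl. Probab.*, 14:309–319.

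Barooah, P., and Hespanha, J.P. 2007. Estimation on graphs from relative measurements, *IEEE Control Systems Magazine*, 27(4):57–74.

Johnstone, I.M., and Raimondo, M. 2004. Periodic boxcar deconvolution and Diophantine approximation, *Ann. Statist.*, 32:1781–1804.

Klebanov, L. 1973. Reconstructing the distributions of the components of a random vector from distributions of certain statistics, *Mathematical Notes*, 13:71–72.

Kotlarski, I. 1978. On some characterization in probability by using minima and maxima of random variables, *Aequationes Mathematicae*, 17:77–82.

Levine, M.V. 1970. Transformations that render curves parallel, *J. Math. Psychology*, 7:410–443.

Li, X., and Pellerey, F. 2011. Generalized Marshall–Olkin distributions and related bivariate aging properties, *J. Multivariate Anal.*, 102:1399–1409.

Marshall, A.W. 1996. Copulas, marginals, and joint distributions, in *Distributions with Fixed Marginals and Related Topics*, IMS Lecture Notes–Monograph Series, 28:213–222.

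Prakasa Rao, B.L.S. 1992. *Identifiability in Stochastic Models: Characterization of Probability Distributions*. New York: Academic Press.

Prakasa Rao, B.L.S. 2023. On some characterizations of probability distributions based on maxima or minima of some families of dependent random variables, arXiv:2312.04951.

Prakasa Rao, B.L.S. 2024. On a characterization of probability distribution based on maxima of independent or max-independent random variables, arXiv:2407.10111.

Shepard, R.N. 1966. Metric structures in ordinal data, *J. Math. Psychology*, 3:287–315.
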